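\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{fullpage}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{res}{Result}
\theoremstyle{remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{rmk}{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}

\title{A short proof of consistency for edge latent positions\\ in random line graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lubberts, Athreya, Park and Priebe proved that the edge latent positions of a stochastic blockmodel on $n$ vertices are estimated, with Frobenius error $O(n^{-1/4})$, by the leading singular vectors of a projection of the adjacency matrix of its line graph. We give a short, self-contained proof of this theorem. The projected matrix and its target turn out to be close, entry by entry, to the same explicit low-rank matrix, and showing this takes one double count and Hoeffding's inequality. Neither the moments of the damped binomial distribution nor the spectrum of a line graph is needed. The same argument improves the rate to $O(\sqrt{\log n/n})$ and bounds the error at every individual edge.
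\end{abstract}

\section{Introduction}
\label{S:intro}

Much of the information in a network belongs to its edges. The line graph turns edges into vertices, and so offers a way to apply spectral embedding to this information. For a random graph, however, the adjacency matrix of the line graph has a random size, and the eigenvalues that carry the community structure are not separated from the others.

Lubberts, Athreya, Park and Priebe \cite{LAPP} address this for the stochastic blockmodel by multiplying that matrix by the normalized indicator vectors of the edge blocks. Their main result \cite[Theorem 4.2]{LAPP} says that, with probability $1-O(1/n)$, the leading left singular vectors of the product lie within $O(n^{-1/4})$ of the edge latent positions, in Frobenius norm and up to an orthogonal transformation. The only proof we know of is theirs. It observes that each entry of the product has a \emph{damped binomial} law, expands the first four moments of this law, and uses a cancellation among the expansions to bound the variance of a squared Frobenius norm. It separately determines the spectrum of a quotient of the line graph of the complete graph, and concludes with Ostrowski's theorem and a variant of the Davis--Kahan theorem \cite{YWS}.

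Our proof uses none of these steps. Each entry of the product is one edge count divided by the square root of another. There are only $O(n^2)$ counts, each of them binomial, so with high probability all are near their means at once, however they depend on one another. Replacing the counts by their means gives, up to a negligible correction, a matrix whose rank can be read from its formula. The matrix that defines the latent positions is close to this same matrix, and so the two have nearly the same leading singular vectors.

The ingredients have precedents. Concentration followed by subspace perturbation is the usual route to consistency in blockmodels \cite{RCY,STFP}, and embeddings of vertices by their neighbor counts in given groups are studied in \cite{SWP,DW}. Our double count is a blockwise form of the classical expression for a line graph in terms of the incidence matrix \cite{GR}. The low-rank structure it exhibits was found in \cite[Proposition 2 and Remark 2]{LAPP}, and a two-block version of the count appears in \cite{TDLG}. The paper \cite{LAPP} also writes the entries of the product as counts in order to compute them quickly, and treats the denominator as nearly constant in proving a central limit theorem for a single damped binomial. Our perturbation lemma is a basic form of Wedin's argument \cite{Wedin}, read row by row as in \cite{CTP}. What we add is the observation that one entrywise comparison suffices for the whole theorem.

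\subsection{Structure and overview}

Section~\ref{S:sbm} states the counting formula. Section~\ref{S:estimate} states the entrywise comparison, the perturbation lemma and the main result (Theorem~\ref{theorem:main}), followed by two corollaries that are not needed for its proof. Section~\ref{S:discussion} discusses the scope of the argument. All proofs are in the supplement at the end of the paper.

\subsection{Notation}
\label{s:not}

For a matrix $R$, we write $R_e$ for its row with index $e$, and $\sigma_1(R)\ge\sigma_2(R)\ge\cdots$ for its singular values. Euclidean and spectral norms are written $\|\cdot\|$, the Frobenius norm is $\|\cdot\|_F$, and $\|R\|_{2\to\infty}=\max_e\|R_e\|$. A \emph{pair} is a two-element subset of $[n]=\{1,\dots,n\}$. For a graph $G=([n],E)$, the adjacency matrix $A(L(G))$ of its line graph is indexed by $E$; its $(e,f)$ entry is $1$ if $|e\cap f|=1$ and $0$ otherwise.

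\begin{definition}
Fix a partition of $[n]$ into clusters $C_1,\dots,C_k$ of sizes $n_r\ge2$, and a symmetric $k\times k$ matrix $B$ of probabilities. In the \emph{stochastic blockmodel}, each pair with endpoints in $C_r$ and $C_s$ is an edge of $G$ with probability $B_{r,s}$, independently of all other pairs.
\end{definition}

Throughout, $G$ follows this model, with $n_r\ge\alpha n$ and $B_{r,s}\ge\beta$ for all $r,s$, where $k$ and $\alpha,\beta>0$ are fixed. These are the conditions used in the proof in \cite{LAPP}; Remark~\ref{rmk:zeros} allows zeros in $B$. All constants, including those in $O(\cdot)$, depend only on $k,\alpha,\beta$.

\section{Stochastic blockmodel line graphs}
\label{S:sbm}

The clusters divide the pairs into $\binom{k+1}{2}$ \emph{blocks}. For $a=(r,s)$ with $r\le s$, the block $C_a$ consists of the pairs with one endpoint in $C_r$ and the other in $C_s$. Put
\[
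B_a=B_{r,s},\qquad m_a=|C_a|,\qquad \widehat m_a=|C_a\cap E|,
\]
and note that $\alpha^2n^2/4\le m_a\le n^2$. The letters $a,b$ always index blocks, and $r,s$ index clusters.

Let $X$ be the $\binom{k+1}{2}\times k$ matrix in which $X_{a,r}\in\{0,1,2\}$ is the number of endpoints that a pair in $C_a$ has in $C_r$, and let
\[
\Gamma=X\,\diag(1/n_r)\,X^T.
\]
For a pair $e$, let $N_b(e)=\{f\in C_b:|e\cap f|=1\}$. This is a deterministic set of at most $2n$ pairs, and $\Gamma$ determines its size.

\begin{prop}
\label{prop:count}
For every $e\in C_a$, the size of $N_b(e)$ is $\eta_{a,b}:=m_b\Gamma_{a,b}-2\cdot\one[a=b]$.
\end{prop}

\section{Estimating edge latent positions}
\label{S:estimate}

We first recall the objects of \cite{LAPP}. Let $Q$ have a row for each pair and $\hat Q$ a row for each edge of $G$. Both have a column for each block. For $e\in C_a$, the only nonzero entry of row $e$ is $Q_{e,a}=m_a^{-1/2}$, respectively $\hat Q_{e,a}=\widehat m_a^{-1/2}$. Put
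\[
M=Q^TA(L(K_n))Q,\qquad z_a=\sqrt{\widehat m_a/m_a},\qquad \mu_a=\EE[z_a].
\]
In \cite{LAPP}, $\mu_a$ is defined as the common mean of the variables $\one[e\in E]\sqrt{m_a/\widehat m_a}$ for $e\in C_a$, read as $0$ when $e\notin E$. The average of these variables is $z_a$, so the definitions agree.

\begin{definition}
Let
\[
T=\hat Q\,\diag(\mu_a)\,M\,\diag(\mu_a),\qquad \hat T=A(L(G))\,\hat Q.
\]
Let $U$ and $\hat U$ have as columns orthonormal left singular vectors of $T$ and $\hat T$ for their $k$ largest singular values. The rows of $U$ are the (normalized) \emph{edge latent positions}, and the rows of $\hat U$ are their estimates.
\end{definition}

We compare both $T$ and $\hat T$ with the matrix $T^\circ$ of the same size given by
\[
T^\circ_{e,b}=\Gamma_{a,b}\sqrt{m_bB_b}\qquad(e\in C_a\cap E).
\]
The comparison takes place on the event $\Omega_\eps$ that, for every pair $e$ and block $b$,
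\begin{equation}
\label{eq:event}
\bigl|\,|N_b(e)\cap E|-B_b|N_b(e)|\,\bigr|\le\eps n
\qquad\text{and}\qquad
|\widehat m_b-B_bm_b|\le\eps n^2.
\end{equation}

\begin{prop}
\label{prop:entries}
There is a constant $c_0>0$ such that the following holds for $1/n\le\eps\le c_0$. The event $\Omega_\eps$ has probability at least $1-k^2n^2\exp(-n\eps^2)$, and on this event:
\begin{enumerate}
\item[(i)] all entries of $T^\circ$ are $O(1)$, and all entries of $\hat T-T^\circ$ and $T-T^\circ$ are $O(\eps)$;
\item[(ii)] $T^\circ$ has rank $k$, and $\sigma_k(T^\circ)\ge c_0n$.
\end{enumerate}
\end{prop}

A deterministic lemma carries such bounds over to singular vectors.

\begin{lemma}
\label{lem:perturb}
Let $T^\circ$ be any matrix of rank $k$, let $\sigma=\sigma_k(T^\circ)$, and suppose $\|R\|\le\sigma/2$. Let $U^\circ$ and $U'$ consist of $k$ leading left singular vectors of $T^\circ$ and $T^\circ+R$. Then there is an orthogonal matrix $W$ such that, for every row $e$,
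\[
\|(U'-U^\circ W)_e\|\le\frac2\sigma\left(\|R_e\|+\frac{\|R\|}{\sigma}\,\|T^\circ_e\|\right).
\]
\end{lemma}

Applying the lemma once to $T$ and once to $\hat T$ gives the main result.

\begin{theorem}
\label{theorem:main}
There are constants $c,C>0$ such that the following holds for $1/n\le\eps\le c$. On $\Omega_\eps$, and hence with probability at least $1-k^2n^2\exp(-n\eps^2)$, there is an orthogonal matrix $W$ with
\[
\|\hat U-UW\|_F\le n\,\|\hat U-UW\|_{2\to\infty}\le C\eps.
\]
\end{theorem}

For large $n$, the choice $\eps=n^{-1/4}$ gives \cite[Theorem 4.2]{LAPP}, with failure probability $k^2n^2\exp(-\sqrt n)$ in place of $O(1/n)$. The choice $\eps=\sqrt{3\log n/n}$ gives the smaller error $O(\sqrt{\log n/n})$, with failure probability $k^2/n$.

\begin{rmk}
\label{rmk:zeros}
Suppose that $B\ne0$ has some zero entries, the others being at least $\beta$. A block with $B_a=0$ has no edges and has $\mu_a=0$, so discarding its index only removes a zero column from $T$ and $\hat T$. Let $d$ be the rank of what remains of $X$. There are finitely many such submatrices, so the $d$th singular value is bounded below in terms of $k$. The proof of Theorem~\ref{theorem:main} then applies unchanged to the $d$ leading singular vectors. In particular, the theorem holds as stated whenever $d=k$, for instance when the diagonal of $B$ is positive. Some condition is needed: if $k=2$ and $B_{1,1}=B_{2,2}=0$, then $T$ has rank at most one and the second column of $U$ is arbitrary.
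\end{rmk}

There are order $n^2$ edges, so the rows of $U$ have length of order $1/n$. A Frobenius bound of order $n^{-1/4}$ therefore does not by itself separate the blocks, but the bound on individual rows does.

\begin{cor}
\label{cor:separate}
After decreasing $c$ if necessary, on the event of Theorem~\ref{theorem:main} two edges $e,f$ lie in the same block if and only if $\|\hat U_e-\hat U_f\|<1/(2n)$.
\end{cor}

The matrix $\hat Q$ is built from the true clusters, and the discussion in \cite{LAPP} asks for bounds when the clusters are estimated. Since our argument is deterministic on $\Omega_\eps$, it also covers partitions that depend on $G$.

\begin{cor}
\label{cor:labels}
After decreasing $c$ if necessary, the following holds on the event of Theorem~\ref{theorem:main}. Take any partition obtained from $C_1,\dots,C_k$ by changing the labels of at most $\gamma n$ vertices, where $\gamma\le c$. Let $\tilde U$ be the estimate computed from this partition in place of the true one. Then $\|\tilde U-UW\|_F=O(\eps+\sqrt\gamma)$ for some orthogonal $W$.
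\end{cor}

\section{Discussion}
\label{S:discussion}

Entrywise bounds are often too crude for spectral problems. They suffice here because the projected matrix has a bounded number of columns and its $k$th singular value is of the same order as its Frobenius norm. An error of order $\eps$ in each entry is then an error of relative order $\eps$ in the signal. The dependence among entries plays no role, since the only probabilistic step that involves more than one count is a union bound.

We have kept to the setting of \cite{LAPP}, with a fixed number of clusters and edge probabilities that do not tend to zero. We have not tracked the dependence of the constants on $k,\alpha,\beta$, and we do not claim that the logarithm in the Frobenius bound is necessary.

\newpage
\section*{Supplement: proofs}

Apart from elementary linear algebra, we use two classical inequalities; see \cite{Hoeffding} and \cite{HJ}.

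\begin{res}[Hoeffding]
\label{res:hoeffding}
If $Y$ is a sum of at most $N$ independent Bernoulli variables, then $\PP[\,|Y-\EE Y|>t\,]\le2\exp(-2t^2/N)$ for all $t>0$.
\end{res}

\begin{res}[Weyl]
\label{res:weyl}
For matrices $S,R$ of the same size, $\sigma_k(S+R)\ge\sigma_k(S)-\|R\|$.
\end{res}

\begin{proof}[Proof of Proposition~\ref{prop:count}]
The pairs in $C_b$ have $m_bX_{b,r}$ endpoints in $C_r$ altogether, so by symmetry each vertex of $C_r$ lies in $m_bX_{b,r}/n_r$ of these pairs. Summing over the two endpoints of $e$ gives
\[
|N_b(e)|+2\cdot\one[a=b]=\sum_{f\in C_b}|e\cap f|=\sum_{r}X_{a,r}\,\frac{m_bX_{b,r}}{n_r}=m_b\Gamma_{a,b}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:entries}]
The two counts in \eqref{eq:event} are binomial, with at most $2n$ and $n^2$ trials. By Result~\ref{res:hoeffding}, each inequality fails with probability at most $2\exp(-n\eps^2)$. There are $\binom{k+1}{2}\bigl(\binom n2+1\bigr)\le k^2n^2/2$ inequalities, which gives the bound on $\PP[\Omega_\eps]$.

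(i) For every outcome,
\[
|z_a-\sqrt{B_a}|=\frac{|z_a^2-B_a|}{z_a+\sqrt{B_a}}\le\frac{|\widehat m_a-B_am_a|}{m_a\sqrt{B_a}}.
\]
The right side is $O(\eps)$ on $\Omega_\eps$. Its expectation is at most $m_a^{-1/2}=O(\eps)$, since $\mathrm{Var}(\widehat m_a)\le m_aB_a$. Thus on $\Omega_\eps$ both $z_a$ and $\mu_a$ equal $\sqrt{B_a}+O(\eps)$, and $z_a\ge\sqrt\beta/2$ if $c_0$ is small.

Let $e\in C_a\cap E$. Proposition~\ref{prop:count} gives $M_{a,b}=m_a\eta_{a,b}/\sqrt{m_am_b}$, and the three definitions become
\[
\hat T_{e,b}=\frac{|N_b(e)\cap E|}{z_b\sqrt{m_b}},\qquad
T_{e,b}=\frac{\mu_a\mu_b}{z_a}\cdot\frac{\eta_{a,b}}{\sqrt{m_b}},\qquad
T^\circ_{e,b}=\sqrt{B_b}\cdot\frac{\eta_{a,b}+2\cdot\one[a=b]}{\sqrt{m_b}}.
\]
Here $|N_b(e)\cap E|=B_b\eta_{a,b}+O(\eps n)$, $\eta_{a,b}\le2n$ and $\sqrt{m_b}\ge\alpha n/2$. So each of the three entries is within $O(\eps)$ of $\sqrt{B_b}\,\eta_{a,b}/\sqrt{m_b}$, which is $O(1)$.

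(ii) By definition,
\[
T^\circ=\hat Q\;\diag\bigl(\sqrt{\widehat m_a}\bigr)\;\Gamma\;\diag\bigl(\sqrt{m_bB_b}\bigr).
\]
The diagonal entries of both diagonal factors are at least $\kappa n$, where $\kappa=\alpha\sqrt\beta/4$. In particular every block contains an edge, so $\hat Q$ has orthonormal columns. The rows $(r,r)$ of $X$ form the matrix $2I_k$, so $\sigma_k(X)\ge2$. Hence $\Gamma=X\diag(1/n_r)X^T\succeq XX^T/n$ has rank $k$ and $\sigma_k(\Gamma)\ge4/n$. It follows that $T^\circ$ has rank $k$ and $\sigma_k(T^\circ)\ge4\kappa^2n$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:perturb}]
Write $U'=(T^\circ+R)V\Sigma^{-1}$, where $V$ and $\Sigma$ hold the corresponding right singular vectors and singular values. Result~\ref{res:weyl} gives $\|V\Sigma^{-1}\|\le2/\sigma$. The same identity for $U^\circ$ and $T^\circ$ shows that $\|U^\circ_e\|\le\|T^\circ_e\|/\sigma$. Since $U^\circ$ spans the column space of $T^\circ$,
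\[
U'=U^\circ S+RV\Sigma^{-1}
\]
for some $k\times k$ matrix $S$. For a unit vector $v$, the length $\|Sv\|=\|U^\circ Sv\|$ is therefore within $2\|R\|/\sigma$ of $\|U'v\|=1$. Replacing every singular value of $S$ by $1$ thus gives an orthogonal matrix $W$ with $\|S-W\|\le2\|R\|/\sigma$. Now take row $e$ of $U'-U^\circ W=RV\Sigma^{-1}+U^\circ(S-W)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theorem:main}]
Work on $\Omega_\eps$, and let $R$ be either $T-T^\circ$ or $\hat T-T^\circ$. These matrices have at most $n^2$ rows and $k^2$ columns, so Proposition~\ref{prop:entries} gives
\[
\|R_e\|=O(\eps),\qquad \|R\|\le\|R\|_F=O(\eps n),\qquad \|T^\circ_e\|=O(1),\qquad \sigma_k(T^\circ)\ge c_0n.
\]
If $c$ is small, Lemma~\ref{lem:perturb} applies and yields orthogonal matrices $W_1,W_2$ with
\begin{equation}
\label{eq:both}
\|U-U^\circ W_1\|_{2\to\infty}=O(\eps/n),\qquad \|\hat U-U^\circ W_2\|_{2\to\infty}=O(\eps/n).
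\end{equation}
Put $W=W_1^TW_2$. Every row of $\hat U-UW=(\hat U-U^\circ W_2)-(U-U^\circ W_1)W$ has length $O(\eps/n)$, and there are at most $n^2$ rows.
\end{proof}

This completes the proof of the main result. We finish with the two corollaries.

\begin{proof}[Proof of Corollary~\ref{cor:separate}]
Let $\bar X$ be the $|E|\times k$ matrix whose row $e\in C_a\cap E$ is $X_a$. Its column space contains that of $T^\circ$, which has dimension $k$, so the two coincide. Hence $\bar X=U^\circ S$ for a matrix $S$ with $\|S\|=\|\bar X\|\le2\sqrt{|E|}\le\sqrt2\,n$. Distinct rows of $X$ are integer vectors with equal sums, so they are at distance at least $\sqrt2$. Rows of $U^\circ$ in different blocks are therefore at distance at least $1/n$. Rows in the same block are equal, as they are in $T^\circ$. For small $c$, the second bound in \eqref{eq:both} is less than $1/(4n)$, and the claim follows from the triangle inequality.
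\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:labels}]
Let $\tilde T$ be the matrix obtained from $\hat T_{e,b}=|N_b(e)\cap E|/\sqrt{\widehat m_b}$ by using the new partition. At most $\gamma n^2$ edges have a relabeled endpoint. So each $\widehat m_b$ changes by at most $\gamma n^2$, and remains of order $n^2$ if $c$ is small. In particular, all entries of $\tilde T$ are $O(1)$. If neither endpoint of $e$ is relabeled, then $|N_b(e)\cap E|$ changes by at most $2\gamma n$, so $\|\tilde T_e-\hat T_e\|=O(\gamma)$. Summing over both kinds of rows gives $\|\tilde T-\hat T\|_F^2=O(\gamma n^2)$.

Thus $R=\tilde T-T^\circ$ has $\|R\|_F=O((\eps+\sqrt\gamma)n)$, and Lemma~\ref{lem:perturb} applies for small $c$. Taking the Euclidean norm of its bound over all rows, we obtain an orthogonal $W_3$ with
\[
\|\tilde U-U^\circ W_3\|_F\le\frac2\sigma\left(\|R\|_F+\frac{\|R\|}{\sigma}\|T^\circ\|_F\right)=O(\eps+\sqrt\gamma).
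\]
Combine this with the first bound in \eqref{eq:both}, taking $W=W_1^TW_3$.
\end{proof}

\end{document}
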